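# SPEED LIMITS FOR COORDINATE SELECTION IN GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

This paper asks how far any rule for selecting coordinates can speed the convergence of Gibbs sampling. The target is a Markov random field on $m$ coordinates with boundedly many values and neighbors per coordinate, conditional probabilities bounded away from zero, and order $m$ disjoint pairs of coordinates that interact with strength at least $\theta$. After the rule is chosen, the external field is perturbed at random by an arbitrarily small fixed amount. We show that, for all but a vanishing fraction of perturbations, a rule that sets in advance a quota of updates for each coordinate needs a total quota of order $m\ln m$. This holds at every temperature, for every deterministic order and also for rules that react to the sampled values. When the pairs cover all coordinates, $\theta$ is small and no interaction exceeds a fixed multiple of $\theta$, the bound becomes $m\ln m/[4\ln(1/\theta)+O(1)]$. On a bipartite neighborhood structure the alternating sweep attains this value, so that it is asymptotically optimal among all such rules as $\theta\to0$. For weakly interacting attractive binary fields, a like bound holds for all state-independent rules without any perturbation. The quotas are essential: for weak interactions, a rule without them delivers an exact sample after $O(m)$ expected updates.

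*MSC2020 subject classifications.* 60J10, 65C05, 82B20.

*Key words and phrases.* Coordinate selection, Gibbs sampling, Lee–Yang zeros, Markov random field, mixing time, systematic scan.

**Introduction.** A user of Gibbs sampling is free to decide which coordinate to update next, and much work has gone into comparing the options [e.g., Fishman (1996), He, De Sa, Mitliagkas and Ré (2016), Mitliagkas and Mackey (2017) and Gaitonde and Mossel (2024)]. Fishman examined five plans. For neighborhood structures such as the square lattice, he gave eigenvalue conditions under which alternating between two groups of coordinates converges faster than random selection. Comparisons of this kind leave open whether some plan that nobody has written down does much better. The present paper bounds a large class of plans at once and identifies a regime in which the alternating plan is asymptotically the best of them.

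For uniform random selection, Hayes and Sinclair (2007) proved that order $m\ln m$ updates are necessary whenever neighborhoods are bounded. No such bound can hold for all deterministic orders and all targets, because one sweep suffices for independent coordinates. Dyer, Goldberg and Jerrum (2006) proved a bound of this order for one sweep on colorings of a path, and they asked whether sweeps can be faster in any less trivial case. Upper bounds of $O(\ln m)$ sweeps are now available for every order under broad conditions [Dyer, Goldberg and Jerrum (2008) and Blanca and Rafid (2026)]. However, the matching lower bound quoted in the latter paper concerns only the alternating sweep for the ferromagnetic Ising model. Lower bounds for distributed samplers [Feng, Sun and Yin (2017)] rely on a finite speed of information, whereas a single sweep can carry information across the entire graph.

We consider rules that may use the whole sample path to choose the next coordinate, subject to updating coordinate $i$ at most $n_i$ times. Let $N=n_1+\cdots+n_m$. Assume bounded alphabets, bounded neighborhoods and conditional probabilities bounded below. Suppose that $w$ disjoint pairs interact with strength at least $\theta$ and that the external field is randomly perturbed after the rule is chosen. We prove that the expected total variation distance to equilibrium is at least

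$$1-\exp\{-w(\theta/2)^{C(1+N/w)}\}.$$

Thus, when $w$ is of order $m$, the logarithm survives the removal of all randomness from the selection. If $\theta$ is small and all interactions are $O(\theta)$, the bound improves to

$$1-\exp\{-w(\theta/C)^{2N/w+7}\},$$

and the alternating sweep shows that the coefficient 2 cannot be reduced.

Section 1 describes the targets and Section 2 the rules. Section 3 builds a statistic that detects failure to converge. Its source is a zero of the partition function of two coordinates, in the sense of Lee and Yang (1952). The target's local probabilities have a pole there, and the probabilities that a rule with quotas produces do not. The fact that boundedly many draws yield only polynomial probabilities is familiar from Bernoulli factories [Keane and O'Brien (1994) and Nacu and Peres (2005)]. Here it gives exact product identities across many locations, so that we need no correlation decay, monotonicity or reversibility.

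Section 4 proves the general lower bound and Section 5 sharpens it for weak interactions. Section 6 gives the matching upper bound. Section 7 removes the perturbation for attractive binary fields and state-independent rules. Section 8 shows that a rule without quotas can avoid the logarithm.

We use one known inequality, and only for the upper bound. Here $\|\cdot\|$ denotes total variation distance, and $\operatorname{var}_i$ denotes variance given all coordinates other than $i$.

THEOREM 0. *Let $\pi$ be a positive p.m.f. on a finite product space. Suppose that changing coordinate $j$ moves the conditional distribution of coordinate $i$ by at most $c_{ij}=c_{ji}$ in total variation, and that $\sum_{j\ne i}c_{ij}\le\rho<1$ for all $i$. Then every function $f$ satisfies*

$$(1-\rho)\operatorname{var}_\pi f\le\sum_i \mathrm E_\pi\operatorname{var}_i f.$$

This follows from path coupling and the resulting eigenvalue bound for random selection [Levin and Peres (2017), Theorems 14.6 and 13.1].

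**1. Basic notation.** Let $\mathscr M=\{1,\dots,m\}$ and $\mathscr S=\mathscr S_1\times\cdots\times\mathscr S_m$, where $2\le|\mathscr S_i|\le q$. Let $\pi$ be a positive Markov random field on $\mathscr S$ with symmetric neighborhood system $\mathscr G_1,\dots,\mathscr G_m$, where $i\notin\mathscr G_i$. The conditional probability $\pi_i(s|\mathbf x)$ that coordinate $i$ equals $s$ depends on $\mathbf x$ only through the coordinates in $\mathscr G_i$. Assume throughout that

$$|\mathscr G_i|\le d\quad\text{and}\quad\pi_i(s|\mathbf x)\ge b>0.$$

For $i\ne j$, let $\mathbf x^{st}$ denote $\mathbf x$ with coordinates $i$ and $j$ set to $s$ and $t$. Define the *interaction strength*

$$J_{ij}:=\max_{\mathbf x,s,s',t,t'}\ln\frac{\pi(\mathbf x^{st})\,\pi(\mathbf x^{s't'})}{\pi(\mathbf x^{s't})\,\pi(\mathbf x^{st'})},\qquad \Theta:=\max_{i\neq j}J_{ij},\qquad\rho:=\frac{d\Theta}4. \tag{1}$$

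Then $J_{ij}=J_{ji}\ge0$, and $J_{ij}=0$ unless $j\in\mathscr G_i$. The lower bounds use the following assumption, in which $0<\theta\le1$:

$$\text{there are } w\ge1 \text{ disjoint pairs }\{i,j\}\text{ with }J_{ij}\ge\theta\qquad\text{(dependence condition).}$$

For the Ising model with couplings $\pm\beta$ on a square lattice of even side, $J_{ij}=4\beta$ on every edge and one may take $w=m/2$.

Suppose that $\mathbf x$ and $\mathbf x'$ differ only at $j$. The function $\psi(s)=\ln[\pi_i(s|\mathbf x)/\pi_i(s|\mathbf x')]$ has oscillation $\max\psi-\min\psi\le J_{ij}$, and $\min\psi\le0\le\max\psi$. Therefore,

$$|\psi|\le J_{ij}\quad\text{and}\quad\|\pi_i(\cdot|\mathbf x)-\pi_i(\cdot|\mathbf x')\|\le J_{ij}/4. \tag{2}$$

To obtain the second inequality, tilt $\pi_i(\cdot|\mathbf x')$ by $e^{u\psi}$ for $0\le u\le1$. The derivative of the probability of an event is the covariance of its indicator with $\psi$, and a covariance is at most one quarter of the product of the two oscillations.

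An *external field* $\mathbf h=\{h_i(s)\}$ changes the target to

$$\pi^{\mathbf h}(\mathbf x)\propto\pi(\mathbf x)\exp\Big\{\sum_i h_i(x_i)\Big\}.$$

This leaves the neighborhoods and all $J_{ij}$ unchanged. Fix $0<\eta\le1$ and let the $h_i(s)$ be independent and uniform on $[-\eta,\eta]$. Unless stated otherwise, $C$ denotes a constant that depends only on $q,d,b$ and $\eta$ and that may change from line to line.

**2. Figure of merit.** A *rule* consists of an initializing p.m.f. for the state $\mathbf S_0$ and, for each finite history of states and selected coordinates, a p.m.f. on $\mathscr M\cup\{\text{stop}\}$. When the rule selects $i$, that coordinate is redrawn from $\pi_i^{\mathbf h}$ given the current state. A rule may be designed with full knowledge of $\pi$. It learns about $\mathbf h$ only through the values drawn.

A rule has *quotas* $n_1,\dots,n_m$ if on every history it selects each $i$ at most $n_i$ times. Its *total quota* is $N:=\sum_i n_i$. Every deterministic sequence of $N$ coordinates has total quota $N$. Any $k$ sweeps have total quota $km$, whether their orders are fixed, random or chosen in response to the sample path.

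Let $\mu^{\mathbf h}$ denote the p.m.f. of the final state. We measure a rule by the expected overlap

$$W:=\mathrm E\sum_{\mathbf x}\min[\mu^{\mathbf h}(\mathbf x),\pi^{\mathbf h}(\mathbf x)]=1-\mathrm E\|\mu^{\mathbf h}-\pi^{\mathbf h}\|,$$

where the expectation is over $\mathbf h$. By Markov's inequality, $\|\mu^{\mathbf h}-\pi^{\mathbf h}\|\ge1-\sqrt W$ outside a set of fields of probability at most $\sqrt W$. This exceptional set depends on the rule. It cannot be eliminated in the present generality, since a rule may initialize with $\pi^{\mathbf h_0}$ for a particular $\mathbf h_0$ and stop at once.

For a rule with quotas, summing over histories gives the finite expansion

$$\mu^{\mathbf h}(\mathbf x)=\sum_{\gamma}a(\gamma)\prod_{t=1}^{\tau}\pi^{\mathbf h}_{i_t}(s_t|\mathbf x_{t-1}). \tag{3}$$

Here $\gamma$ ranges over the histories that stop at $\mathbf x_\tau=\mathbf x$, step $t$ writes the value $s_t$ at coordinate $i_t$, and $a(\gamma)\ge0$ is the product of the rule's own probabilities. The weights $a(\gamma)$ do not depend on $\mathbf h$, and each product has at most $n_l$ factors for coordinate $l$.

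**3. Witnesses to nonconvergence.** Fix one of the $w$ pairs $\{i,j\}$. Its *block* is $B:=\mathscr G_i\cup\mathscr G_j$, which contains $i$ and $j$ and has at most $2d$ elements. Let $n_B:=\sum_{l\in B}(n_l+1)$. Each coordinate lies in at most $d$ of the $w$ blocks, so that

$$\text{the average of } n_B \text{ over the blocks is at most } d(N/w+2). \tag{4}$$

Choose a state $\mathbf x^*$ and values $s',t'$ that attain the maximum in (1) with $s=x_i^*$ and $t=x_j^*$, and let $\omega:=e^{J_{ij}}$. For $l\in B$, describe the field at $l$ by the p.m.f. $p_l(s):=\pi_l^{\mathbf h}(s|\mathbf x^*)$. Let $\mathbf z=(z_1,\dots,z_r)$ list the free variables $p_l(s)$, for $l\in B$ and $s\ne x_l^*$, beginning with

$$z_1=p_i(s'),\qquad z_2=p_j(t').$$

Then $r\le2dq$. Each $p_l(x^*_l)=1-\sum_{s\ne x_l^*}p_l(s)$ is affine in $\mathbf z$, and we use this formula for all real or complex $\mathbf z$. With $u_l(s,\mathbf x):=\pi_l(s|\mathbf x)/\pi_l(s|\mathbf x^*)\in[b,1/b]$,

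$$\pi_l^{\mathbf h}(s|\mathbf x)=\frac{p_l(s)u_l(s,\mathbf x)}{D_l(\mathbf z,\mathbf x)},\qquad D_l(\mathbf z,\mathbf x):=\sum_tp_l(t)u_l(t,\mathbf x). \tag{5}$$

For configurations $\mathbf y$ of the block, define

$$\Gamma(\mathbf y,\mathbf x):=\frac{\pi(\mathbf y,\mathbf x_{-B})}{\pi(\mathbf x_B^*,\mathbf x_{-B})}\prod_{l\in B}\frac{\pi_l(x_l^*|\mathbf x^*)}{\pi_l(y_l|\mathbf x^*)}\le b^{-4d},$$

$$R(\mathbf z,\mathbf x):=\sum_{\mathbf y}\Gamma(\mathbf y,\mathbf x)\prod_{l\in B}p_l(y_l),\qquad U(\mathbf z):=\prod_{l\in B}p_l(x_l^*).$$

Both $R$ and $U$ are polynomials in $\mathbf z$ of degree at most $|B|$. The local partition function $R$ depends on $\mathbf x$ only through the neighbors of $B$ outside $B$. For an actual field, $0<R\le b^{-4d}$.

PROPOSITION 1. *For every $\mathbf x$,*

$$\pi^{\mathbf h}(\mathbf x_B^*\mid\mathbf x_{-B})=U(\mathbf z)/R(\mathbf z,\mathbf x) \tag{6}$$

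*and*

$$R((z_1,z_2,0,\dots,0),\mathbf x)=1+(\omega-1)z_1z_2. \tag{7}$$

PROOF. The ratio $\pi^{\mathbf h}(\mathbf y,\mathbf x_{-B})/\pi^{\mathbf h}(\mathbf x_B^*,\mathbf x_{-B})$ equals $\Gamma(\mathbf y,\mathbf x)\prod_lp_l(y_l)/U(\mathbf z)$. Summing over $\mathbf y$ gives (6).

Only four configurations contribute to (7): $\mathbf x_B^*$ and those obtained by changing $i$ to $s'$, $j$ to $t'$ or both. Since $B$ contains all neighbors of $i$ and $j$, their values of $\Gamma$ are $1,1,1$ and $\omega$, whatever $\mathbf x_{-B}$ may be. □

Thus $R$ vanishes, for all $\mathbf x$ simultaneously, at points with $z_1z_2=-1/(\omega-1)$ and all other variables zero. No actual field produces such a point. The next proposition reaches it by a signed average over actual fields. For a multi-index $\nu$, write $\mathbf z^\nu=\prod_kz_k^{\nu_k}$ and $|\nu|=\sum_k\nu_k$.

PROPOSITION 2. *Let $\mathbf z^*=(z_1^*,z_2^*,0,\dots,0)$ be real, let $A\ge\max(1,|z_1^*|,|z_2^*|)$ and let $0\le L\le L'$ be integers. There is a function $\phi$ with $|\phi|\le C^{L'+1}A^L$ such that*

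$$\mathrm E[\phi(\mathbf z)\mathbf z^\nu]=(\mathbf z^*)^\nu\quad\textit{whenever }\nu_1+\nu_2\le L\textit{ and }|\nu|\le L'.$$

The proof is given in the Appendix.

A *witness* for the block is a bounded function of the form

$$Z(\mathbf h,\mathbf x)=\Psi(\mathbf z)R(\mathbf z,\mathbf x)\,1\{\mathbf x_B=\mathbf x_B^*\},\qquad\text{where }\mathrm E[\Psi(\mathbf z)U(\mathbf z)]=1. \tag{8}$$

Call two blocks *separated* if no coordinate of one equals or neighbors a coordinate of the other. Let $\mathrm E_\mu$ and $\mathrm E_*$ denote expectation over $(\mathbf h,\mathbf x)$ when, given $\mathbf h$, the state $\mathbf x$ has p.m.f. $\mu^{\mathbf h}$ and $\pi^{\mathbf h}$, respectively.

PROPOSITION 3. *Suppose that the $w$ blocks have witnesses $Z_1,\dots,Z_w$ with $|Z_\alpha|\le e^{\kappa_\alpha}$, where the $\kappa_\alpha\ge0$ have average at most $\kappa$. Suppose that every set $T$ of mutually separated blocks satisfies*

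$$\Big|\mathrm E_\mu\prod_{\alpha\in T}Z_\alpha\Big|\le2^{-|T|}. \tag{9}$$

*Then*

$$W\le\exp\Big\{-\frac{we^{-2\kappa}}{2000\,d^3(\kappa+1)}\Big\}.$$

PROOF. By Markov's inequality, at least $w/(\kappa+1)$ blocks have $\kappa_\alpha\le\kappa+1$. Two blocks fail to be separated only if their pairs lie within graph distance 3, and at most $8d^3$ coordinates lie within this distance of a given pair. A greedy choice therefore gives $n\ge w/[8d^3(\kappa+1)]$ separated blocks with $|Z_\alpha|\le K:=e^{\kappa+1}$. Let $Y$ be the sum of their witnesses.

By (6), the conditional expectation of $Z_\alpha$ under $\mathrm E_*$, given $\mathbf h$ and the coordinates outside its block, is $\Psi_\alpha U_\alpha$. The other chosen witnesses do not involve that block, and different blocks have independent fields. Hence

$$\mathrm E_*\prod_{\alpha\in T}Z_\alpha=1 \tag{10}$$

for every subset $T$ of the chosen blocks.

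We now use the convexity argument of Azuma (1967). Let $t:=1/(4K^2)$ and define $s>0$ by $\tanh(sK)=tK$. Then $e^{\pm sZ_\alpha}\le\cosh(sK)(1\pm tZ_\alpha)$ and $\cosh^2(sK)=1/(1-t/4)$. Expanding the products and applying (9) and (10) gives

$$\mathrm E_\mu e^{sY}\,\mathrm E_*e^{-sY}\le\Big[\frac{(1+t/2)(1-t)}{1-t/4}\Big]^n\le(1-t/4)^n.$$

The Cauchy–Schwarz inequality now yields

$$W\le\mathrm E\sum_{\mathbf x}\sqrt{\mu^{\mathbf h}(\mathbf x)\pi^{\mathbf h}(\mathbf x)}\le(\mathrm E_\mu e^{sY}\,\mathrm E_*e^{-sY})^{1/2}\le e^{-n/(32K^2)}.$$

Since $256e^2<2000$, the result follows. □

**4. Rules with quotas.** The first lower bound places no restriction on temperature.

THEOREM 4. *Assume the dependence condition. There is a constant $C=C(q,d,b,\eta)$ such that every rule with total quota $N$ satisfies*

$$W\le\exp\{-w(\theta/2)^{C(1+N/w)}\}. \tag{11}$$

PROOF. Fix a block. We first find a zero $\mathbf z^*$ of $R$ at which no denominator in (5) is small. Let $H:=4/(\omega-1)\le4/\theta$. For each $z_2^*\in[-H,-H/2]$, the number $z_1^*:=-1/[(\omega-1)z_2^*]$ lies in $[1/4,1/2]$. At $\mathbf z^*=(z_1^*,z_2^*,0,\dots,0)$ we then have $R=0$ and $U\ge1/2$. Also $D_l\ge b$ for $l\ne j$, because $p_l$ is a p.m.f. there.

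The remaining denominators $D_j(\mathbf z^*,\mathbf x)$ are at most $q^d$ affine functions of $z_2^*$, each at least $b$ at zero. Let $\varepsilon:=1/(16q^d)$. If one of them has absolute value below $\varepsilon b$ somewhere in $[-H,0]$, its slope is at least $b/(2H)$. It therefore has absolute value below $\varepsilon b$ on a set of length at most $4\varepsilon H$. These sets have total length at most $H/4$, so we may choose $z_2^*$ outside all of them. Then $|D_l(\mathbf z^*,\mathbf x)|\ge\varepsilon b$ for all $l\in B$ and all $\mathbf x$.

Define the common denominator

$$D(\mathbf z):=\prod_{l\in B}\ \prod_{\mathbf x_{\mathscr G_l}}D_l(\mathbf z,\mathbf x)^{n_l},$$

where the inner product runs over the configurations of $\mathscr G_l$. Hold the field outside $B$ fixed. By (3) and (5), both $DU$ and $D\,\mu^{\mathbf h}(\mathbf x)R(\cdot,\mathbf x)$ are polynomials in $\mathbf z$ of degree at most $L:=q^dn_B$. Take $\phi$ from Proposition 2 with $L'=L$ and $A=4/\theta$, and set

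$$\Psi(\mathbf z):=\frac{\phi(\mathbf z)D(\mathbf z)}{D(\mathbf z^*)U(\mathbf z^*)}.$$

Then $\mathrm E[\Psi U]=1$, so that (8) defines a witness $Z$.

For each fixed $\mathbf x$, averaging $\mu^{\mathbf h}(\mathbf x)Z(\mathbf h,\mathbf x)$ over the field in $B$ evaluates at $\mathbf z^*$ a polynomial that has the factor $R(\cdot,\mathbf x)$. The average is therefore zero. The witnesses of separated blocks do not involve the field in $B$. It follows that the expectation in (9) vanishes for every nonempty $T$.

Finally, $D_l\le1/b$ for actual fields, so that $|Z|\le(C/\theta)^{q^dn_B}$. By (4) we may take $\kappa=C(1+N/w)\ln(2/\theta)$ in Proposition 3. Since $\kappa+1\le e^\kappa$, this gives (11). □

In particular, there is a constant $c=c(q,d,b,\eta,\theta)>0$ such that

$$N\le cw\ln w\quad\text{implies}\quad W\le e^{-c\sqrt w}. \tag{12}$$

Suppose that $w$ is of order $m$ and that random selection converges in $O(m\ln m)$ updates. Then no deterministic order chosen before $\mathbf h$ improves on it by more than a constant factor, except on a vanishing fraction of fields.

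The quotas need only hold with high probability. If a rule violates them with probability at most $\varepsilon$, stopping it just before the first violation changes $W$ by at most $\varepsilon$. For example, suppose that each of $N$ steps selects $i$ with conditional probability at most $v_i$, where $\sum_iv_i\le2$. This covers Fishman's two random plans. For any $c'>0$, the quota $n_i=\lceil e^{1+2/c'}Nv_i+c'\ln m\rceil$ is exceeded with probability at most $(eNv_i/n_i)^{n_i}\le m^{-2}$. Taking $c'$ small in (12) shows that these rules also need order $m\ln m$ steps.

**5. Weak interactions.** The constant in the exponent of (11) is large, because clearing all denominators multiplies the degree by $q^d$. When interactions are weak, the denominators remain near 1 on a large polydisc. Truncating a power series then replaces clearing them and gives the correct exponent.

THEOREM 5. *Let $\lambda\ge1$. There are constants $C$ and $\theta_0>0$, depending only on $q,d,b,\eta$ and $\lambda$, with the following property. If the dependence condition holds with $\theta\le\theta_0$ and if $\Theta\le\lambda\theta$, then every rule with total quota $N$ satisfies*

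$$W\le\exp\{-w(\theta/C)^{2N/w+7}\}. \tag{13}$$

The proof is given in the Appendix.

**6. Sweeping the coordinates.** Call the neighborhood structure *bipartite* if $\mathscr M$ splits into sets $\mathscr M_1$ and $\mathscr M_2$, neither of which contains two neighbors. Plan A then describes the alternating sweep.

PLAN A.

> Generate $\mathbf S_0$ from any initializing p.m.f.
> Repeat $k$ times:
> &emsp;Update each coordinate in $\mathscr M_1$ once.
> &emsp;Update each coordinate in $\mathscr M_2$ once.

Fishman's Plan 5 first tosses a coin to decide which set leads. By convexity, the bounds below apply to it as well.

A coupling argument gives twice the number of sweeps that (13) calls for. This loss is familiar from the study of cutoff [e.g., Lubetzky and Sly (2013)]. We avoid it by following the logarithm of the density, in a coordinatewise version of Birkhoff's (1957) contraction argument.

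For $f>0$, let $\delta_j(f)$ be the maximum of $|\ln f(\mathbf x)-\ln f(\mathbf x')|$ over states that differ only at $j$. Let $\mathbf P_if$ denote the conditional expectation of $f$ given all coordinates but $i$. By reversibility, updating $i$ changes a density $f$ with respect to $\pi$ into $\mathbf P_if$.

PROPOSITION 6. *For $f>0$, we have $\delta_i(\mathbf P_if)=0$ and*

$$\delta_j(\mathbf P_if)\le\delta_j(f)+\tfrac14J_{ij}\,\delta_i(f),\qquad j\ne i.$$

PROOF. The first claim is clear. Let $\mathbf x$ and $\mathbf x'$ differ only at $j$, let $\psi$ be as in (2) and let $g(s)$ be the value of $\ln f$ at $\mathbf x$ with coordinate $i$ set to $s$. Define

$$G(u,v):=\ln\sum_s\pi_i(s|\mathbf x')e^{u\psi(s)+vg(s)}.$$

Then $G(0,0)=G(1,0)=0$ and $G(1,1)=\ln\mathbf P_if(\mathbf x)$, while $G(0,1)$ is within $\delta_j(f)$ of $\ln\mathbf P_if(\mathbf x')$. The difference $G(1,1)-G(0,1)$ is the integral of $\partial^2G/\partial u\,\partial v$ over the unit square. This derivative is a covariance of $\psi$ and $g$, so that its absolute value is at most $J_{ij}\delta_i(f)/4$. □

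THEOREM 7. *Assume $\rho\le1/2$ and $k\ge1$. For every field $\mathbf h$ and every initializing p.m.f., $k$ sweeps in any fixed order give*

$$\|\mu^{\mathbf h}-\pi^{\mathbf h}\|\le6\sqrt m\,(2\rho)^k. \tag{14}$$

*On a bipartite structure, Plan A gives*

$$\|\mu^{\mathbf h}-\pi^{\mathbf h}\|\le12\sqrt m\,\rho^{2k-1}. \tag{15}$$

PROOF. Only the $J_{ij}$ enter the argument, so we suppress $\mathbf h$. By convexity, we may start from a fixed state $\mathbf x$. Label the coordinates in their order of updating. After one sweep the density is

$$f(\mathbf y)=\pi(\mathbf y)^{-1}\prod_i\pi_i(y_i|\mathbf y_{<i},\mathbf x_{>i}).$$

Change $y_j$. The resulting changes in the logarithms of the $j$th factor and of $\pi(\mathbf y)$ differ by at most $d\Theta$. By (2), the other factors contribute at most $d\Theta$. Hence $\delta_j(f)\le8\rho$ for every $j$.

Suppose that a later sweep begins with all $\delta_j\le\delta$. By Proposition 6 and induction along the sweep, each coordinate has $\delta_i\le\delta/(1-\rho)$ just before its update. The update resets $\delta_i$ to zero, and the remaining updates raise it to at most $\rho\delta/(1-\rho)\le2\rho\delta$. Thus $\max_j\delta_j\le4(2\rho)^k$ after $k$ sweeps.

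Under Plan A, $\delta_j=0$ throughout the set updated last. Each further half sweep therefore multiplies $\max_j\delta_j$ by at most $\rho$, which gives $\max_j\delta_j\le8\rho^{2k-1}$.

It remains to show that a density $f$ with all $\delta_j\le\delta$ is within $\sqrt{2m}\,\delta$ of $\pi$. For $u,v>0$,

$$(u-v)^2\le(\ln u-\ln v)^2(u^2+v^2)/2.$$

Hence $\operatorname{var}_if\le\frac12\delta^2\,\mathbf P_i(f^2)$. Theorem 0 and (2) give $\operatorname{var}_\pi f\le m\delta^2(1+\operatorname{var}_\pi f)$. If $m\delta^2\le1/2$, then $\operatorname{var}_\pi f\le2m\delta^2$, and the distance is at most $\frac12(\operatorname{var}_\pi f)^{1/2}$. Otherwise $\sqrt{2m}\,\delta>1$ and there is nothing to prove. □

Let $N_*$ be the least total quota of any rule with $W\ge1/2$. Let $N_A=km$ be the least number of updates for which Plan A is within $1/2$ of $\pi^{\mathbf h}$ for every $\mathbf h$ and every initial state.

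COROLLARY 8. *Assume a bipartite structure, the dependence condition with $w=m/2$, and $\Theta\le\lambda\theta$. There are constants $C$ and $\theta_1>0$, depending only on $q,d,b,\eta$ and $\lambda$, such that for $\theta\le\theta_1$,*

$$\frac{m\ln m}{4\ln(1/\theta)+C}-2m\ \le\ N_*\ \le\ N_A\ \le\ \frac{m\ln m}{4\ln(1/\theta)-C}+4m.$$

PROOF. If $W\ge1/2$, then (13) gives $4N/m+7\ge\ln(m/2)/\ln(C/\theta)$, which implies the first inequality. Plan A has quotas, which gives the second. By (15), $N_A/m\le\ln m/[4\ln(1/\rho)]+4$, and $\rho\le d\lambda\theta/4$. □

Under these assumptions,

$$\limsup_{m\to\infty}\frac{N_A}{N_*}\le1+O\Big(\frac1{\ln(1/\theta)}\Big).$$

Unequal quotas, nonperiodic orders, a tailored initial distribution and feedback from the sample path can together save only this small fraction of the work of Plan A. Even without a bipartite structure, (13) and (14) show that every fixed order is within a factor $2+O(1/\ln(1/\theta))$ of $N_*$ as $m\to\infty$. By contrast, the Hayes–Sinclair lower bound for uniform random selection does not decrease with $\theta$.

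**7. Attractive fields.** Theorems 4 and 5 make no assertion about a prescribed field such as $\mathbf h=\mathbf 0$. For ferromagnets, the classical method of tracking a monotone statistic [e.g., Wilson (2004)] fills this gap for rules that ignore the sample path. No quotas are needed.

THEOREM 9. *Let every $\mathscr S_i=\{0,1\}$ and let $\rho\le1/2$. Suppose that for every $\mathbf x$ the quantity*

$$\ln\frac{\pi(\mathbf x^{11})\pi(\mathbf x^{00})}{\pi(\mathbf x^{10})\pi(\mathbf x^{01})}$$

*is nonnegative for all pairs and at least $\theta\in(0,1]$ for $w$ fixed disjoint pairs. Start Gibbs sampling for $\pi$ at $\mathbf 1=(1,\dots,1)$, and update any sequence of at most $N$ coordinates, deterministic or random, chosen independently of the draws. Then the final p.m.f. $\mu$ satisfies*

$$1-\|\mu-\pi\|\le2\exp\{-b^2w^2(b\theta/2)^{2N/w}/m\}.$$

PROOF. First fix the sequence $i_1,\dots,i_n$, where $n\le N$, and let $n_l$ count the occurrences of $l$. Let $g_n(\mathbf x):=\sum_lx_l$ and $g_{t-1}:=\mathbf P_{i_t}g_t$. Let $\nabla_jg$ denote the increment of $g$ when $x_j$ goes from 0 to 1. We have $\nabla_i\mathbf P_ig=0$. For $j\ne i$,

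$$\nabla_j\mathbf P_ig=(\text{an average of }\nabla_jg)+[\nabla_j\pi_i(1|\cdot)]\;\nabla_ig\big|_{x_j=0}. \tag{16}$$

The bracketed factor lies in $[0,J_{ij}/4]$. For one of the $w$ pairs it is at least $b(1-b)\theta\ge\gamma:=b\theta/2$. In particular, every $g_t$ is nondecreasing.

For such a pair, consider $\min\nabla_ig+\min\nabla_jg$, which equals 2 for $g_n$. By (16), applying $\mathbf P_i$ or $\mathbf P_j$ multiplies this sum by at least $\gamma$, and no other $\mathbf P_l$ decreases it. Each coordinate is zero with $\pi$-probability at least $b$. Therefore, by convexity,

$$g_0(\mathbf 1)-\mathrm E_\pi g_0\ge2b\sum_{\text{pairs}}\gamma^{n_i+n_j}\ge2u,\qquad u:=bw\gamma^{N/w}.$$

The left side is the difference between the means of $\sum_lx_l$ under $\mu$ and $\pi$.

Let $\mathbf K$ have entries $J_{ij}/4$ and zero diagonal. Define $\mathbf v_n:=\mathbf 1$ and

$$\mathbf v_{t-1}:=\mathbf v_t-v_{t,i_t}(\mathbf I-\mathbf K)\mathbf e_{i_t},$$

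where $\mathbf e_i$ is a unit vector. By (16), $\nabla_jg_t\le v_{t,j}$. The nonnegative form $\mathbf v^T(\mathbf I-\mathbf K)^{-1}\mathbf v$ starts at no more than $2m$ and decreases by exactly $v_{t,i_t}^2$ on each step. Hence $\sum_tv_{t,i_t}^2\le2m$.

Given the past, the $t$th increment of the martingale $g_t(\mathbf S_t)$ lies in an interval of length $v_{t,i_t}$. By Hoeffding's lemma, the centered sum $\sum_lx_l$ has moment generating function at most $e^{s^2m/4}$ under $\mu$. Taking a limit of repeated sweeps gives the same bound under $\pi$.

Consequently, the event $\{\sum_lx_l\ge\mathrm E_\pi\sum_lx_l+u\}$ has probability at least $1-e^{-u^2/m}$ under $\mu$ and at most $e^{-u^2/m}$ under $\pi$. The event is the same for every sequence, so the conclusion extends to random sequences. □

When $w=m/2$, reaching distance $1/2$ again requires $m\ln m/[4\ln(1/\theta)+O(1)]-O(m)$ updates. Thus Plan A is asymptotically optimal as $\theta\to0$, from the worst initial state, among all state-independent rules for the zero-field ferromagnetic Ising model on a square lattice of even side. For a prescribed field that is not attractive, we do not know whether every deterministic order needs order $m\ln m$ updates from its worst initial state.

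**8. Rules without quotas.** One may ask whether the logarithm is inherent in Gibbs updates themselves. For weak interactions it is not. The construction below adapts coupling from the past [Propp and Wilson (1996)] in its local form [Häggström and Steif (2000)]. Linear-time exact samplers that compute with the conditional probabilities are known [e.g., Anand and Jerrum (2022)]. The point here is that coordinate selection alone suffices, with no knowledge of these probabilities.

A rule can obtain a fresh *draw* from $\pi_i(\cdot|\mathbf y)$ for any configuration $\mathbf y$ of $\mathscr G_i$. It updates each $j\in\mathscr G_i$ in turn until that coordinate equals $y_j$, and then it updates $i$. Given the past, this takes at most $1+d/b$ expected updates.

Order each $\mathscr S_i$ and let $n_0:=(4dq^{d+1})^2$. To generate a *table* $\Phi$ for coordinate $i$, make $n_0$ draws for each $\mathbf y$ and sort each list. Then choose one rank uniformly from $\{1,\dots,n_0\}$ and let $\Phi(\mathbf y)$ be the entry of that rank in the list for $\mathbf y$. Each $\Phi(\mathbf y)$ has p.m.f. $\pi_i(\cdot|\mathbf y)$.

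Let $t=1,2,\dots$ index the updates of an imaginary sequence of sweeps, counted backward in time. Update $t$ concerns coordinate $i(t):=1+((t-1)\bmod m)$. Let $t(j)$ be the least index greater than $t$ that concerns coordinate $j$.

PLAN B.

> Start from any state, and set $\mathscr A\leftarrow\{1,\dots,m\}$.
> While some $t\in\mathscr A$ has no table:
> &emsp;Generate a table $\Phi_t$ for coordinate $i(t)$.
> &emsp;If $\Phi_t$ is not constant, $\mathscr A\leftarrow\mathscr A\cup\{t(j):j\in\mathscr G_{i(t)}\}$.
> For $t\in\mathscr A$ in decreasing order:
> &emsp;If $\Phi_t$ is constant, $V_t\leftarrow$ its value.
> &emsp;Otherwise, $V_t\leftarrow\Phi_t(V_{t(j)},\,j\in\mathscr G_{i(t)})$.
> For $i=1$ to $m$: update coordinate $i$ until it equals $V_i$.
> Stop.

THEOREM 10. *If $(q-1)d^2\Theta\le1$, then the final state of Plan B has p.m.f. exactly $\pi$, and the expected number of updates is at most $C(q,d,b)\,m$. The same plan works for every $\pi^{\mathbf h}$, with $b$ replaced by $be^{-2\eta}$.*

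PROOF. Let $F_{\mathbf y}$ be the distribution function of $\pi_i(\cdot|\mathbf y)$ and let $\hat F_{\mathbf y}$ be its empirical version from $n_0$ draws. Then $\Phi(\mathbf y)\le s$ exactly when the chosen rank is at most $n_0\hat F_{\mathbf y}(s)$. By (2), any two of the $F_{\mathbf y}(s)$ differ by at most $d\Theta/4$. Also $\mathrm E|\hat F_{\mathbf y}(s)-F_{\mathbf y}(s)|\le1/(2\sqrt{n_0})$. The largest value $s$ contributes nothing to the sum below, so that

$$\begin{aligned}\mathrm{pr}(\Phi\text{ is not constant})&\le\sum_s\mathrm E\Big[\max_{\mathbf y}\hat F_{\mathbf y}(s)-\min_{\mathbf y}\hat F_{\mathbf y}(s)\Big]\\&\le(q-1)\Big(\frac{d\Theta}4+\frac{q^d}{\sqrt{n_0}}\Big)\le\frac1{2d}.\end{aligned}$$

We may regard the tables as an independent family indexed by all $t$ and revealed as needed. An index enters $\mathscr A$ only through an increasing chain that starts in $\{1,\dots,m\}$ and passes through nonconstant tables. There are at most $md^k$ possible chains with $k$ links, each realized with probability at most $(2d)^{-k}$. Hence $\mathrm E|\mathscr A|\le2m$. The expected number of updates is therefore at most $2mq^dn_0(1+d/b)+m/b$.

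Start an auxiliary chain from $\pi$, independently of the tables, and apply $\Phi_{km},\dots,\Phi_1$ in this order. Each application is a Gibbs update, so that the result has p.m.f. $\pi$. It equals $(V_1,\dots,V_m)$ whenever $\max\mathscr A\le km$. Letting $k\to\infty$ completes the proof. □

Stopping Plan B after $Cm/\varepsilon$ updates gives distance at most $\varepsilon$. A cap on the total number of updates thus costs no logarithm. The logarithm in Theorem 4 is the price of dividing that total among the coordinates before seeing the draws.

## APPENDIX

PROOF OF PROPOSITION 2. We first bound the density of $\mathbf z$ from below on a cube. Fix $l\in B$. The differences $g(s):=h_l(s)-h_l(x_l^*)$, for $s\ne x_l^*$, have joint density at least $\eta(2\eta)^{-|\mathscr S_l|}\ge2^{-q}$ wherever all $|g(s)|\le\eta/2$. The map from these differences to the free variables $p_l(s)$ is one-to-one, with Jacobian $\prod_{s\in\mathscr S_l}p_l(s)\le1$.

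Suppose that each free variable is within $b\eta/(10q)$ of $\pi_l(s|\mathbf x^*)$. Then every ratio $p_l(s)/\pi_l(s|\mathbf x^*)$, including the one for $s=x_l^*$, is within $\eta/10$ of 1. It follows that all $|g(s)|\le\eta/2$. Hence $\mathbf z$ has density $\chi\ge2^{-2dq}$ on a cube $I=I_1\times\cdots\times I_r\subset[0,1]^r$ of side $b\eta/(5q)$.

Let $e_{k0},e_{k1},\dots$ be the orthonormal Legendre polynomials on $I_k$, and let $e_\nu(\mathbf z):=\prod_ke_{k\nu_k}(z_k)$. The standard Legendre polynomial of degree $n$ has absolute value at most $\max(1,2|y|)^n$ at a real point $y$. Therefore $|e_{kn}(y)|\le C^{n+1}\max(1,|y|)^n$.

Let $\Lambda:=\{\nu:\nu_1+\nu_2\le L,\ |\nu|\le L'\}$ and set

$$\phi(\mathbf z):=\frac{1\{\mathbf z\in I\}}{\chi(\mathbf z)}\sum_{\nu\in\Lambda}e_\nu(\mathbf z^*)e_\nu(\mathbf z).$$

Since $\Lambda$ is closed under decreasing any index, $\{e_\nu:\nu\in\Lambda\}$ and $\{\mathbf z^\nu:\nu\in\Lambda\}$ have the same span. Orthonormality gives the required identities. The sum has at most $2^{L'+r}$ terms, each bounded on $I$ by $C^{L'+1}A^L$. This gives the bound on $\phi$. □

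PROOF OF THEOREM 5. Constants may now depend on $\lambda$ as well. Let $\sigma:=1/(8qd\lambda\theta)$. For each block let

$$A:=(\omega-1)^{-1/2},\qquad\mathbf z^*:=(A,-A,0,\dots,0),\qquad\bar n:=n_i+n_j+2\le n_B.$$

For small $\theta_0$ we have $\sqrt2\le A\le\theta^{-1/2}<\sigma$. By (7), $R(\mathbf z^*,\mathbf x)=0$ for all $\mathbf x$. Also $|U(\mathbf z^*)|=A^2-1\ge1$.

For a multi-index $\nu$ define

$$g(\nu):=\max(\nu_1+\nu_2,\ |\nu|-n_B).$$

Given an integer $L\ge2$, to be chosen for each block below, take $\phi$ from Proposition 2 with $L'=L+n_B$. It reproduces every monomial with $g(\nu)\le L$. These include the monomials of $U$, so that $\Psi:=\phi/U(\mathbf z^*)$ defines a witness. We verify (9) in three steps and then apply Proposition 3.

*Step 1: Taylor coefficients.* Let $T$ be a set of separated blocks, and fix the field outside them. Regard

$$F:=\sum_{\mathbf x}\mu^{\mathbf h}(\mathbf x)\prod_{\alpha\in T}R_\alpha(\mathbf z_\alpha,\mathbf x)\,1\{\mathbf x_{B_\alpha}=\mathbf x^*_{\alpha,B_\alpha}\}$$

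as a function of complex variables $(\mathbf z_\alpha,\ \alpha\in T)$ by means of (3) and (5). For each coordinate $l$ in these blocks, choose a radius $\sigma_l\in\{1,\sigma\}$ and let its free variables have modulus at most $\sigma_l$. Then $\sum_s|p_l(s)|\le2q\sigma_l$.

By (2), $|u_l-1|\le2d\lambda\theta\le1$. Since $\sum_sp_l(s)=1$, it follows that $|D_l-1|\le1/2$. Thus $F$ is analytic on a neighborhood of the closed polydisc of radius $\sigma$, and

$$\sum_s|\pi_l^{\mathbf h}(s|\mathbf x)|\le8q\sigma_l.$$

Dividing these absolute values by $8q\sigma_l$ gives substochastic updates, under which the histories of the rule have total weight at most 1. Each history updates $l$ at most $n_l$ times, so that $\sum_{\mathbf x}|\mu^{\mathbf h}(\mathbf x)|\le\prod_l(8q\sigma_l)^{n_l}$. Together with $|R_\alpha|\le b^{-4d}\prod_{l\in B_\alpha}2q\sigma_l$, this yields

$$|F|\le\prod_{\alpha\in T}\prod_{l\in B_\alpha}(C\sigma_l)^{n_l+1}.$$

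Apply Cauchy's estimate to the coefficient of $\prod_\alpha\mathbf z_\alpha^{\nu_\alpha}$, choosing the radii block by block. Radius $\sigma$ at $i$ and $j$ and radius 1 elsewhere give a factor at most $C^{n_B}\sigma^{\bar n-\nu_1-\nu_2}$. Radius $\sigma$ throughout the block gives $C^{n_B}\sigma^{n_B-|\nu|}$. The coefficient is therefore at most $\prod_\alpha c_\alpha(\nu_\alpha)$ in modulus, where for each block

$$c(\nu):=C^{n_B}\sigma^{\bar n-g(\nu)}. \tag{17}$$

*Step 2: A product bound.* For each block, define the linear functional

$$\mathcal Ef:=\mathrm E[\phi(\mathbf z)f(\mathbf z)]-f(\mathbf z^*).$$

The function $F$ vanishes whenever $\mathbf z_\alpha=\mathbf z_\alpha^*$ for some $\alpha\in T$. Consequently, the average of $F\prod_\alpha\phi_\alpha$ over the fields in the blocks equals the result of applying all the $\mathcal E_\alpha$ to $F$, each in its own variables.

We have $\mathcal E\mathbf z^\nu=0$ if $g(\nu)\le L$. If $g(\nu)=g>L$, then, because actual fields give $\mathbf z\in[0,1]^r$,

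$$|\mathcal E\mathbf z^\nu|\le C^{L+n_B+1}A^L+A^{\nu_1+\nu_2}\le C^{g+n_B}\theta^{-g/2}.$$

At most $2^{g+n_B+r}$ multi-indices have $g(\nu)=g$. By (17), there is thus a constant $C_1\ge1$, independent of $L$, $\theta$ and the quotas, for which

$$\sum_\nu c(\nu)\,|\mathcal E\mathbf z^\nu|\le C_1^{n_B}\theta^{-\bar n}\sum_{g>L}\xi^g,\qquad\xi:=C_1\sqrt\theta. \tag{18}$$

Expand $F$ in its Taylor series, which converges absolutely and uniformly at all points used because $1<A<\sigma$. Since $|U(\mathbf z^*)|\ge1$, averaging over the remaining field shows that $|\mathrm E_\mu\prod_{\alpha\in T}Z_\alpha|$ is at most the product over $T$ of the right sides of (18).

*Step 3: The choice of $L$.* Decrease $\theta_0$ so that $\xi\le1/3$ and $\theta\le C_1^{-4}$. Then $\sqrt\theta\le\xi\le\theta^{1/4}\le1/C_1$. Let $L$ be the least integer with

$$\xi^L\le\theta^{\bar n}C_1^{-n_B}.$$

Then $2\le L\le4\bar n+n_B\le5n_B$. The right side of (18) is at most $\xi/(1-\xi)\le1/2$, which proves (9).

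The minimality of $L$ gives

$$A^L\le\theta^{-L/2}\le C_1^{6n_B}\theta^{-\bar n-1/2}.$$

Hence $|Z|\le C^{n_B}\theta^{-(n_i+n_j+3)}$. The pairs are disjoint, so that $n_i+n_j$ has average at most $N/w$. By (4), Proposition 3 applies with

$$\kappa=(N/w+3)\ln(1/\theta)+C(1+N/w).$$

Here $e^{-2\kappa}\ge\theta^{2N/w+6}C^{-(1+N/w)}$ and $\kappa+1\le C^{1+N/w}/\theta$. These bounds establish (13). □
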